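# High-Precision Robust Equilibria Are PPAD-Complete in a Zero-Sum Single-Server Queue with State-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kardeş, Ordóñez, and Hall (2011) characterize the equilibria of discounted robust stochastic games by a multilinear system and apply it to a zero-sum queueing game. This paper shows that equilibrium computation is already intractable in that queue. We keep their birth–death dynamics, their two actions per player, and their numerical rates. We fix any rational discount factor in (0, 1) and any rational half-width in (0, 11) for the intervals of mean service times. The input is a table of state-dependent, zero-sum costs in [0, 1] for a system of capacity $S$. For every fixed $\gamma\in(0,1]$, finding a robust Markov perfect equilibrium with error $2^{-S^\gamma}$ is PPAD-complete. In contrast, error $\epsilon$ can be attained in time polynomial in the input size and $1/\epsilon$. Without uncertainty, the dependence on $\epsilon$ is polylogarithmic.

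*Subject classifications:* games: stochastic; queues: optimization; analysis of algorithms: computational complexity.

## 1. Introduction

In a robust stochastic game, the transition probabilities are known only to lie in given sets, and each player plans for the case that is worst for him. Kardeş, Ordóñez, and Hall (2011), henceforth KOH, prove that discounted games of this kind have stationary equilibria. They describe the equilibria by a multilinear system and solve it numerically for a queue controlled by a router and a service provider. The router pays the provider, so the costs are zero-sum. However, the two players fear different service rates, and KOH observe that zero-sum methods no longer apply.

One might expect a much better algorithm for the queue than for a general multilinear system. Each player has two actions, the state moves by one step at a time, and the dynamics are the same in all interior states. With a fixed discount factor, the effect of a cost also decays geometrically with distance. We show that these properties do not yield a polynomial-time algorithm unless every problem in PPAD has one.

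### 1.1. Summary of Contributions

1. We prove that computing a stationary equilibrium of the KOH queue with error $2^{-S^\gamma}$ is PPAD-hard when the costs may depend arbitrarily on the state and the actions (Theorem 1). All other data are fixed. The result covers the discount factor 0.95 and each of the five sets of intervals used by KOH, as well as arbitrarily narrow intervals of positive width.
2. We show that the problem is in PPAD and has a fully polynomial additive approximation scheme (Theorem 2). Thus a polynomial dependence on $1/\epsilon$ is attainable, whereas a polynomial dependence on $\log(1/\epsilon)$ would make PPAD tractable.
3. We obtain the same classification for the queue with known rates and general-sum costs (Corollary 1).

### 1.2. Outline of the Paper

Section 2 defines the game and shows how uncertainty allows zero-sum costs to give the players different incentives. Section 3 proves the lower bound. Section 4 contains the upper bounds and the complete information case, and §5 concludes. Two elementary lemmas are proved in the appendix.

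### 1.3. Literature Review

The closest earlier result is due to McMahan et al. (2024), who prove PPAD-hardness for zero-sum robust Markov games. Their reduction places an arbitrary bimatrix game in one state. It therefore needs action sets of growing size, and its transition uncertainty sets are whole simplices.

For general-sum games with complete information, hardness at constant error is proved by Jin et al. (2023) and Daskalakis et al. (2023). Hansen and Nie (2025) give an explicit constant for two players with two actions each. In these reductions the transition graph follows the wiring of an input circuit. Farina et al. (2026) prove hardness at constant error for coarse correlated equilibria with a single controller. Our error is much smaller, as Theorem 2 shows it must be. To our knowledge, no earlier PPAD-hardness result covers a birth–death chain with a bounded number of players and actions, with or without uncertainty.

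Related questions have been studied for one-shot games whose *players* form a path. Elkind et al. (2006) solve the two-action case in polynomial time and prove hardness for bounded pathwidth. Deligkas et al. (2020) prove hardness for polymatrix games on trees with 20 actions and on paths with 400 actions. Like them, we start from a two-dimensional fixed point problem and store many bits in one real number. In their games the interaction between neighbors is part of the input. In ours it is fixed by the queue.

We borrow several other devices. Sampling nearby points to overcome rounding failures comes from Daskalakis et al. (2009) and Chen et al. (2009); see also Mehta (2018). The encoding of two stacks in the plane follows Moore (1990) and Koiran et al. (1994). Undoing a computation after reading its output is due to Bennett (1973). Building shears from maps of one coordinate is familiar from narrow neural networks (Duan et al. 2022). Our contribution is to carry out such a computation in the robust Bellman equations of a fixed zero-sum queue, and to exclude all unintended equilibria.

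## 2. Problem Setup

### 2.1. The Robust Queueing Game

Fix rational numbers $\beta\in(0,1)$ and $k\in(0,11)$. A *constant* is a number that depends only on $\beta$ and $k$.

The states are $0,\dots,S$. The router chooses $a\in\{0,1\}$, which sets the mean time between admissions to 25 or 10, respectively. The provider chooses $b\in\{0,1\}$. The mean service time is then known to be within $k$ of $t_b$, where $t_0=11$ and $t_1=20$. Put
$$P_0(t)=\frac{t}{t+25},\qquad P_1(t)=\frac{t}{t+10},\qquad p_{ab}=P_a(t_b+k),\qquad q_{ab}=P_a(t_b-k).$$
From an interior state the queue moves up with an uncertain probability $r\in[q_{ab},p_{ab}]$, and otherwise moves down. We have $r=1$ in state 0 and $r=0$ in state $S$. The uncertainty is resolved afresh at every visit. The instances of KOH have $\beta=0.95$ and $k=1,3,5,7,9$.

In state $s$ the router pays the provider $c_s(a,b)$. The input is the list of these rational numbers. A stationary profile $(x,y)$ specifies the probabilities $x_s$ and $y_s$ with which the router and the provider choose action 1. Given vectors $V$ and $W$, let
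$$Q_s(a)=\mathbb E_{b\sim y_s}\Big[c_s(a,b)+\beta\max_r\big((1-r)V_{s-1}+rV_{s+1}\big)\Big],$$
$$Q'_s(b)=\mathbb E_{a\sim x_s}\Big[c_s(a,b)+\beta\min_r\big((1-r)W_{s-1}+rW_{s+1}\big)\Big].$$
For a given player and state, the same endpoint is worst for all four action pairs. It is therefore immaterial whether the four probabilities vary independently or through the two service times.

The *robust values* $V,W$ of the profile solve $V_s=\mathbb E_{a\sim x_s}Q_s(a)$ and $W_s=\mathbb E_{b\sim y_s}Q'_s(b)$. The *best response values* $V^*,W^*$ solve the corresponding equations with $\min_a$ and $\max_b$ in place of these expectations. All four systems are fixed point equations of monotone $\beta$-contractions. Hence their solutions are unique, and $V^*\le V$, $W\le W^*$, and $W\le V$.

**Definition 1.** A stationary profile is an *$\epsilon$-equilibrium* if $V_s\le V^*_s+\epsilon$ and $W_s\ge W_s^*-\epsilon$ for every $s$.

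For $\epsilon=0$ this is the robust Markov perfect equilibrium of KOH. Write $p=p_{00}$ and $q=q_{00}$. Apart from $q_{ab}<p_{ab}$, we need only the following facts about the rates.

**Lemma 1.** *(a) We have $p<1/2$. There is a constant $\pi>0$ such that all $p_{ab}$ and $q_{ab}$ lie in $[\pi,1-\pi]$ and increase by at least $\pi$ when $a$ or $b$ changes from 0 to 1.*

*(b) The numbers*
$$\zeta_a^*=\frac{q_{a1}-q_{a0}}{q_{10}-q_{00}}-\frac{p_{a1}-p_{a0}}{p_{10}-p_{00}}$$
*satisfy $0<\zeta_0^*<\zeta_1^*$.*

### 2.2. The Discrete Brouwer Problem

A Boolean circuit colors the grid $\{0,\dots,G\}^2$, where $G\ge1$ is given in binary, with colors 1, 2, and 3. The points $(0,j)$ have color 1, the points $(i,0)$ with $i>0$ have color 2, and the other boundary points have color 3. The task is to find a unit square whose corners carry all three colors. This problem is PPAD-complete (Chen and Deng 2009). We denote the size of an instance by $n$.

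For $z\in\mathbb Z^2$, let $\hat z$ be the nearest grid point. Define two labels with values in $\{0,1\}$:

- $\ell_1(z)=1$ exactly when $\hat z$ has color 1;
- $\ell_2(z)=1$ exactly when $\hat z$ has color 2 or is the origin.

For $l=1,2$, the boundary colors give
$$\ell_l(z)=1\ \text{ if } z_l\le0,\qquad \ell_l(z)=0\ \text{ if } z_l\ge G. \tag{1}$$

### 2.3. Formulation in Deviations from Reference Values

We will write $V=\bar V+v$ and $W=\bar W+w$ for suitable reference vectors $\bar V,\bar W$. We first describe the system that the deviations $v,w$ should satisfy.

A *design* specifies, in each interior state, nonempty sets of permitted actions and two matrices $R_s,M_s$ on the permitted pairs. A state is *idle* if only $(0,0)$ is permitted and $R_s=M_s=0$. The other interior states are *active*. We require the active states to be pairwise nonadjacent and to lie in $\{2,\dots,S-2\}$. Each active state must come with numbers $D_s,E_s>0$ and $\delta_s$ such that, on the permitted pairs,
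$$R_s(a,b)-M_s(a,b)=\beta(p_{ab}D_s-q_{ab}E_s)+\delta_s. \tag{2}$$
Lemma 2 will supply positive $D_s,E_s$ for the idle states as well.

Given $v$ and $w$, put $d_s=v_{s+1}-v_{s-1}$ and $e_s=w_{s+1}-w_{s-1}$. In state $s$, define
$$\tilde p_{ab}=\tau p_{ab}+(1-\tau)q_{ab},\qquad \tilde q_{ab}=\tau' q_{ab}+(1-\tau')p_{ab}.$$
Here $\tau=1$ if $d_s\ge-D_s$, and $\tau=D_s/|d_s|$ otherwise. The number $\tau'$ is defined in the same way from $e_s$ and $E_s$. The bounds involving $\pi$ in Lemma 1(a) also hold for $\tilde p$ and $\tilde q$. Let
$$f_s(a)=\mathbb E_{b\sim y_s}[R_s(a,b)+\beta\tilde p_{ab}d_s],\qquad f'_s(b)=\mathbb E_{a\sim x_s}[M_s(a,b)+\beta\tilde q_{ab}e_s].$$
An action is *used* if it has positive probability.

**Definition 2.** A tuple $(x,y,v,w)$ that uses only permitted actions is an *$\eta$-solution* if the following hold.

- In each interior state, $f_s(a)\ge v_s-\beta v_{s-1}-\eta$ for all permitted $a$, and $f_s(a)\le v_s-\beta v_{s-1}+\eta$ for all used $a$.
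- In each interior state, $f'_s(b)\le w_s-\beta w_{s-1}+\eta$ for all permitted $b$, and $f'_s(b)\ge w_s-\beta w_{s-1}-\eta$ for all used $b$.
- We have $|v_0-\beta v_1|\le\eta$ and $|v_S-\beta v_{S-1}|\le\eta$, and likewise for $w$.

**Lemma 2.** *Suppose that an integer $N\ge1$ and all data of a rational design are at most $U$ in absolute value. In polynomial time one can compute numbers $D_s,E_s\ge N$ for the idle states, costs in $[0,1]$, and $\epsilon>0$, with the following properties. The number $1/\epsilon$ is bounded by a fixed polynomial in $US$. Every $\epsilon$-equilibrium yields a $(1/N)$-solution in which $v$ is a known affine function of $V$.*

**Proof.** We first choose the gap $\Gamma=\bar V-\bar W$. Let $\Gamma_1=\Lambda$ and proceed from left to right. If $s$ is active, put
$$\Gamma_s=\beta\Gamma_{s-1}-\delta_s,\qquad \Gamma_{s+1}=\Gamma_{s-1}+D_s-E_s. \tag{3}$$
If $s-1$ and $s$ are both idle, put $\Gamma_s=\Gamma_{s-1}$. Finally, let $\Gamma_0=\beta\Gamma_1$ and $\Gamma_S=\beta\Gamma_{S-1}$. Up to a constant times $US$, the gap equals $\Lambda$ in idle states and $\beta\Lambda$ in all other states.

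In an idle state, define $D_s$ and $E_s$ by
$$\beta(p-q)D_s=\Gamma_s-\beta[(1-q)\Gamma_{s-1}+q\Gamma_{s+1}],$$
$$\beta(p-q)E_s=\Gamma_s-\beta[(1-p)\Gamma_{s-1}+p\Gamma_{s+1}].$$
Both right-hand sides are at least $(1-\beta)\Lambda$ minus a constant times $US$. Taking $\Lambda$ to be a large constant times $US$ gives $D_s,E_s\ge N$. With $\delta_s=-\beta(pD_s-qE_s)$, Equations (2) and (3) now hold in the idle states too.

Let $\bar V_0=\bar V_1=0$, $\bar V_{s+1}=\bar V_{s-1}+D_s$, and $\bar W=\bar V-\Gamma$. By (3), $\bar W_{s+1}-\bar W_{s-1}=E_s$. On permitted pairs, set
$$\begin{aligned}c_s(a,b)&=R_s(a,b)+\bar V_s-\beta\bar V_{s-1}-\beta p_{ab}D_s\\&=M_s(a,b)+\bar W_s-\beta\bar W_{s-1}-\beta q_{ab}E_s.\end{aligned}$$
The two expressions agree by (2) and (3). At the boundary, set $c_0=\bar V_0-\beta\bar V_1$ and $c_S=\bar V_S-\beta\bar V_{S-1}$ for all actions. These two formulas also hold with $\bar W$ in place of $\bar V$.

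Let $v=V-\bar V$ and $w=W-\bar W$. By the definitions of $\tilde p$ and $\tilde q$,
$$\max_r r(D_s+d_s)=p_{ab}D_s+\tilde p_{ab}d_s,\qquad \min_r r(E_s+e_s)=q_{ab}E_s+\tilde q_{ab}e_s.$$
Therefore, when only permitted actions are involved,
$$Q_s(a)=\bar V_s+\beta v_{s-1}+f_s(a),\qquad Q'_s(b)=\bar W_s+\beta w_{s-1}+f'_s(b). \tag{4}$$

Let $C\ge1$ bound the absolute values of the costs defined so far. Assign cost $\Pi$ when only the router's action is forbidden, $-\Pi$ when only the provider's action is forbidden, and 0 when both are forbidden. Each player can restrict himself to permitted actions. Thus, in an $\epsilon$-equilibrium with $\epsilon<1$,
$$-\frac C{1-\beta}-1\le W_s\le V_s\le\frac C{1-\beta}+1,$$
whatever $\Pi>0$ is. Take $\Pi$ to be a large constant times $C$. Then a forbidden action is worse than a permitted one by at least 1, as measured by $Q_s$ or $Q'_s$.

Because $V^*\le V\le V^*+\epsilon$, we have $V_s\le\min_aQ_s(a)+\epsilon$. Similarly, $W_s\ge\max_bQ'_s(b)-\epsilon$. An action that is more than $\sqrt\epsilon$ from optimal therefore has probability at most $\sqrt\epsilon$. Transfer this probability to the other action, keeping $V$ and $W$ fixed. This removes all forbidden actions and changes $Q_s,Q_s'$ by at most a constant times $\Pi\sqrt\epsilon$. By (4), we obtain a $(1/N)$-solution when $\epsilon$ is a small constant times $(\Pi N)^{-2}$.

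Finally, map the costs into $[0,1]$ by an increasing affine transformation and rescale $\epsilon$. All magnitudes above are polynomial in $US$. □

We will often read Definition 2 as a linear system
$$u_s=\beta[(1-r_s)u_{s-1}+r_su_{s+1}]+\sigma_s, \tag{5}$$
where $r_0=1$, $r_S=0$, and the other $r_s$ lie in $[\pi,1-\pi]$. We call $\sigma_s$ the *source* in state $s$. Any used action $a$ gives such an equation for $v$, with source within $\eta$ of $\mathbb E_bR_s(a,b)$. Any used action $b$ gives one for $w$, with source within $\eta$ of $\mathbb E_aM_s(a,b)$.

**Lemma 3.** *Fix the numbers $r_s$ in (5).*

*(a) The solution is unique and linear in $\sigma$, and $\|u\|_\infty\le\|\sigma\|_\infty/(1-\beta)$. The coefficient of $\sigma_j$ in $u_s$ is at least $(\beta\pi)^{|j-s|}$.*

*(b) Let $j<S$, and suppose that $|\sigma_s|\le\eta$ for all $s\le j$. Then there are $\lambda_s\in[\beta\pi,\beta]$ with $|u_s-\lambda_su_{s+1}|\le2\eta/(1-\beta)$ for all $s\le j$. The mirror statement holds at the right end.*

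## 3. Hardness of Equilibrium Computation

Fix an instance of the discrete Brouwer problem. The pair $(v_7,v_6)$ will represent a point in the plane. The router's equations, read from left to right, will evaluate the labels near this point. The provider's equations will carry the results to two states whose actions control the point.

Part I builds the computation from planar maps. Part II realizes it as a design. Part III shows that every solution of the design locates a square with three colors.

### Part I: Programs

Associate with state $s$ the pair $(X,Y)=(v_s-\beta v_{s-1},\,v_s)$. Suppose that
$$v_s-\beta v_{s+1}=g(X)$$
for some function $g$. Then the pair of state $s+1$ is $JA_g(X,Y)$, where
$$A_g(X,Y)=(g(X),Y),\qquad J=\frac1\beta\begin{pmatrix}-1&\chi\\-1&1\end{pmatrix},\qquad \chi=1-\beta^2.$$
We write $A_\lambda$ when $g(X)=\lambda X$. In an idle state with $\tilde p=p$ and no error, we have $X=\beta pd_s$. Hence $g(X)=-\rho X$ in such a state, where $\rho=(1-p)/p>1$.

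A *gate function* is a continuous function with rational data of one of two kinds. It is either affine with slope $\alpha\in(-\rho,1)$, or it has one breakpoint, with such a slope $\alpha$ on the left and slope $-\rho$ on the right. A *program* is a sequence of idle states and *gates*. Each gate has a gate function and is followed by an idle state. The map of a program is the composition of the maps $JA_g$ of its states.

A program *implements* a map $\Phi$ if its map is $c\Phi$ for a known rational $c>0$. Implementations can be composed: if the first has factor $c$, replace each function $g$ in the second by $cg(\cdot/c)$. This changes neither the slopes nor the number of states.

**Lemma 4.** *One can construct in polynomial time a program that implements any given invertible rational affine map of the plane, or any given shear $(X,Y)\mapsto(X,\,Y+t\min\{X-\theta,0\})$ with rational $t,\theta$.*

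**Proof.** Let $\alpha_0=(1+\rho\chi)/(\rho+\chi)$, which lies in $(0,1)$. Direct multiplication gives
$$JA_\lambda J=\frac1{\beta^2}\begin{pmatrix}\lambda-\chi&\chi(1-\lambda)\\ \lambda-1&1-\lambda\chi\end{pmatrix}. \tag{6}$$
Thus $JA_{-\rho}JA_{\alpha_0}$ has trace 0 and determinant $-\rho\alpha_0$, so its square is $\rho\alpha_0$ times the identity. Consider a block of four states: a gate $g$, an idle state, a gate $X\mapsto\alpha_0X$, and an idle state. Its map is
$$(JA_{-\rho}JA_{\alpha_0})(JA_{-\rho}JA_g)=\rho\alpha_0\,A_{g/\alpha_0}. \tag{7}$$

Taking $g$ affine, we implement all translations of $X$, and $A_\lambda$ for all $\lambda$ in a neighborhood of $[-1,1]$. Every rational $\lambda$ is a product of $O(\log(2+|\lambda|))$ such numbers, so every $A_\lambda$ can be implemented. An idle state preceded by $A_{-1/\rho}$ implements $J$. By (6), we can then implement
$$P=\begin{pmatrix}0&\chi\\-1&1+\chi\end{pmatrix}=JA_\chi J,\qquad P'=\begin{pmatrix}1+\chi&-\chi\\1&0\end{pmatrix}=\chi JA_{1/\chi}J.$$

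Let $L_t(X,Y)=(X,Y+tX)$. We have
$$A_2PA_2P'=2\chi\,L_{-(1+\chi)/(2\chi)},\qquad A_{1/\lambda}L_tA_\lambda=L_{\lambda t}.$$
This gives every $L_t$. The product $A_{1/\chi}L_{-(1+\chi)/\chi}PA_{-1}$ exchanges the two coordinates. Gaussian elimination now gives all invertible affine maps.

Finally, let $\psi(X)=X-\frac12\min\{X,0\}$. Since $-\rho\psi$ is a gate function, block (7) followed by a scaling of $X$ implements $A_\psi$. Since $\psi^{-1}(X)=-2\psi(-X)$, we can also implement $A_\psi^{-1}$. Moreover,
$$A_\psi^{-1}L_{-2t}A_\psi L_{2t}(X,Y)=(X,\,Y+t\min\{X,0\}).$$
Conjugating by a translation moves the breakpoint to $\theta$. □

Define the constants
$$C_0=\frac{2}{(1-\beta^2)(\beta\pi)^4},\qquad C_1=\frac{2C_0+5}{\beta\pi}.$$
Call a point of the plane *good* if both coordinates are at distance at least $1/20$ from the integers.

**Lemma 5.** *For $l=1,2$, one can construct in polynomial time programs that implement a bijection $\Phi_l$ of the plane and its inverse, with the following property. If $z$ is good and $\|z\|_\infty\le C_1G+1$, then the first coordinate of $\Phi_l(z)$ is at most $-1/20$ when $\ell_l(\lfloor z\rfloor)=1$, and at least $1/20$ otherwise.*

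**Proof.** Consider a ramp that is constant on each side of an interval $[\theta-1/20,\theta+1/20]$, with $\theta$ an integer, and linear on that interval. Adding a ramp of one coordinate to the other takes two shears and a translation. On good points, we can therefore add to either coordinate an integer-valued step function of the integer part of the other, using one ramp per step. Fractional parts do not change, so good points remain good.

Translate by an integer vector so that both integer parts are nonnegative throughout the stated range. Regard them as stacks of bits, with the most significant bit on top. Leading zeros are allowed, so the heights of the stacks are known at every stage. Two operations are available in either direction.

- *Push.* Place on one stack a word of one or two bits that is any function of the top one or two bits of the other. If the receiving stack has height $j$, this adds $2^j$ times the word. The amount added is a step function of the other coordinate with at most three steps.
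- *Move.* Push a copy of the top one or two bits, and then delete the original by subtracting the appropriate multiple of the copy.

Moving two bits together and returning them one at a time transposes them. By first moving aside the bits above them, we can transpose any adjacent pair. Hence we can permute a stack with polynomially many operations.

Now move all bits to the first stack, and take a NAND circuit for $1-\ell_l$ on the translated range. For each NAND operation, bring its arguments to the top, push the result on the second stack, and move it to the first. At the end, bring the output to the top of the first stack. If that stack has height $j$, subtract $2^{j-1}$ from the first coordinate. This gives $\Phi_l$. Every factor is an invertible affine map or a shear, and so is its inverse. Lemma 4 applies. □

We now assemble a program that starts in state 7. The pair $(X,Y)$ of that state determines nine *samples*
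$$z^h=G\,(v_7,v_6)+\frac h9(1,1),\qquad h=0,\dots,8.$$
Each sample is an invertible affine function of $(X,Y)$. In each coordinate, at most one sample is at distance less than $1/20$ from an integer. Thus at least seven samples are good. All nine points $\lfloor z^h\rfloor$ are corners of one unit square.

*Test $(l,h)$* implements the affine map to $z^h$, then $\Phi_l$, then $A_\psi$, and then the inverses of these three maps in reverse order. It implements the identity on the whole plane, whether or not the sample is good. Its implementation of $A_\psi$ begins with the gate $-\rho\psi$, whose breakpoint is 0. We call this the *voting gate* of the test. Its input $X$ is a known positive multiple of the first coordinate of $\Phi_l(z^h)$.

The full program occupies states $7,\dots,T-1$. It consists of:

1. an idle state, followed by an implementation of the inverse of its map;
2. the nine tests $(1,h)$;
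3. a *separator* of $I$ states, made of blocks (7) that implement the identity;
4. the nine tests $(2,h)$.

Let $0<\mu_-<1<\mu_+$ be the roots of $\beta q\mu^2-\mu+\beta(1-q)=0$. Give the voting gate in state $s$ a rational *weight* $\nu_s$ within one percent of
$$\beta q\,\mu_+^{\,s-6}\quad\text{if } l=1,\qquad\qquad \beta q\,\mu_+\mu_-^{-(T-1-s)}\quad\text{if } l=2. \tag{8}$$
All other gates have weight 0. The quantities in (8) do not depend on $I$. We can therefore choose the weights first, and then a multiple $I$ of four, polynomial in $n$, such that
$$\frac{2\nu_{\max}}{1-\beta}\max\{\mu_-,1/\mu_+\}^I\le\frac1{10}, \tag{9}$$
where $\nu_{\max}$ is the largest weight.

Compute $B\le2^{\mathrm{poly}(n)}$ such that $|X|\le B-1$ throughout every exact run of the program with $|v_6|,|v_7|\le C_1$. Change every affine gate function to have slope $-\rho$ on $[B,\infty)$. These runs are unaffected, and every gate function now has exactly one breakpoint.

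### Part II: The Design

Let $N$ be a large integer. For the rest of §3, the symbols $O$, $\Omega$, and $\Theta$ hide factors between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$ that are independent of $N$ and $S$. For example, $B$ and the weights are $O(1)$, and $(\beta\pi)^T=\Omega(1)$. All assertions hold once $N\ge2^{\mathrm{poly}(n)}$ for a sufficiently large fixed polynomial.

Number the gates $1,\dots,j_{\max}$ from left to right. Give gate $j$ the *scale*
$$H_j=N^{4+3(j_{\max}-j)},$$
and put $F=NH_1$.

**Gates.** Consider a gate with function $g$, breakpoint $\theta$, left slope $\alpha$, weight $\nu$, and scale $H$. Put $\Delta=p_{10}-p_{00}$, and define $d^*$ and $\kappa>0$ by
$$d^*=\frac{\theta-g(\theta)}\beta,\qquad \alpha=1-\frac1{p+\Delta/\kappa}.$$
Such a $\kappa$ exists because $-\rho<\alpha<1$, and $\kappa=\Theta(1)$. Permit all actions, and let
$$R(a,b)=\theta-\beta p_{a0}d^*+bK(\kappa a-1),\qquad M(a,b)=\nu\Big(Na-\frac13\Big)+bm\Big(a-\frac1N\Big). \tag{10}$$

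We must choose $K,m,D,E$ so that (2) holds. Take
$$D=\frac H{\beta\Delta},\qquad E=\frac{H+N\nu+\beta\Delta d^*}{\beta(q_{10}-q_{00})},$$
and write $Z_{ab}=\beta(p_{ab}D-q_{ab}E)$. Then $R-M-Z$ has the same value at $(0,0)$ and $(1,0)$. Next, let $\zeta_a=Z_{a0}-Z_{a1}=H\zeta_a^*+O(N)$. The matrix $R-M-Z$ is independent of $b$ if
$$-K+\frac mN+\zeta_0=0,\qquad K(\kappa-1)-m\Big(1-\frac1N\Big)+\zeta_1=0.$$
The solution is
$$m=\frac{\kappa\zeta_0+\zeta_1-\zeta_0}{1-\kappa/N},\qquad K=\zeta_0+\frac mN.$$
Thus (2) holds. By Lemma 1(b), the numbers $K,m,D,E$ are positive and of order $\Theta(H)$.

**Guards and switches.** There are four further active states. The entries of $R$ and $M$ are listed in the order of the permitted pairs.

| State | Role | Permitted pairs | $R$ | $M$ |
|---|---|---|---|---|
| $2$ | lower guard | $(0,0),(1,0)$ | $0,\ 1$ | $0,\ F$ |
| $4$ | upper guard | $(0,0),(1,0)$ | $1,\ 0$ | $-F,\ 0$ |
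| $6$ | left switch | $(0,0),(0,1)$ | $4,\ -4$ | $0,\ 0$ |
| $T$ | right switch | $(0,0),(0,1)$ | $F,\ -F$ | $0,\ 0$ |

In each of these states, eliminating $\delta_s$ from (2) leaves one linear equation in which $D_s$ and $E_s$ have coefficients of opposite signs. It has a positive solution of size $O(F)$.

Take any $S\ge T+2$ and let all remaining interior states be idle. This completes the design. Apply Lemma 2, and fix a $(1/N)$-solution $(x,y,v,w)$.

The next lemma shows that a gate computes its function while the router chooses action 1 with probability at most about $1/N$. The provider's transition probabilities are therefore almost unaffected by the computation.

**Lemma 6.** *Suppose that $X=v_s-\beta v_{s-1}$ satisfies $|X|\le B$ at a gate of scale $H$.*

*(a) The vector $w$ satisfies (5) in state $s$ with a source of size $O(N)$.*

*(b) Suppose also that $|e_s|\le2H/N^2$. Then*
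$$v_s-\beta v_{s+1}=g(X)+O(1/N).$$
*The vote $\xi_s=Nx_s$ lies in $[0,1+O(1/N)]$, and $w$ satisfies (5) with $r_s=q+O(1/N)$ and source $\nu(\xi_s-1/3)+O(1/N)$. If $X\ge\theta+\Omega(1)$, then $\xi_s=0$. If $X\le\theta-\Omega(1)$, then $\xi_s=1+O(1/N)$.*

**Proof.** Drop the subscript $s$ and put $u=Ky\ge0$. The inequality $f(0)\ge X-1/N$ reads
$$\theta-\beta pd^*-u+\beta\,\mathbb E_b[\tilde p_{0b}]\,d\ge X-1/N.$$
Hence $d\ge-O(1)>-D$, and so $\tilde p_{ab}=p_{ab}$. It follows that
$$f(1)-f(0)=\kappa u-\beta\Delta d^*+\beta\,\mathbb E_b[p_{1b}-p_{0b}]\,d\ \ge\ \kappa u-O(1). \tag{11}$$
If $x>0$, the left-hand side is at most $2/N$. Therefore
$$x>0\quad\Longrightarrow\quad u=O(1)\ \text{ and }\ y<1. \tag{12}$$

(a) If $y<1$, the provider uses action 0, which gives a source of size $O(N)$. If $y=1$, then $x=0$ by (12), and
$$w_s-\beta w_{s-1}=-\nu/3+\max\{\beta\tilde q_{00}e,\ \beta\tilde q_{01}e-m/N\}+O(1/N).$$
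The maximum lies between $\beta\tilde q_{00}e$ and $\beta\tilde q_{01}e$. It thus equals $\beta re$ for some $r\in[\pi,1-\pi]$, and the source is $O(1)$.

(b) Now $|e|<E$, so $\tilde q_{ab}=q_{ab}$ and
$$f'(1)-f'(0)=m(x-1/N)+O(H/N^2).$$
Consequently, $y>0$ implies $x\ge1/N-O(1/N^2)>0$, and $y<1$ implies $x\le1/N+O(1/N^2)$. Together with (12), this shows that $y<1$, $u=O(1)$, and $x\le1/N+O(1/N^2)$ in every case. Both players therefore use action 0. The provider's equation for that action gives the assertion about $w$.

The router's equation for action 0 gives $d=O(1)$. Since $y=O(1/H)$, this equation and (11) become
$$X=\theta+\beta p(d-d^*)-u+O(1/N),\qquad f(1)-f(0)=\kappa u+\beta\Delta(d-d^*)+O(1/N).$$
We always have $f(1)-f(0)\ge-2/N$. If $u>0$, then $x>0$, so $f(1)-f(0)\le2/N$ as well. Hence
$$u=\frac{\beta\Delta}{\kappa}\max\{d^*-d,0\}+O(1/N).$$
Up to $O(1/N)$, then, $X$ is an increasing piecewise linear function of $d$. This function equals $\theta$ at $d^*$, with slope $\beta(p+\Delta/\kappa)$ on the left and $\beta p$ on the right. Inverting it gives $X-\beta d=g(X)+O(1/N)$. Since $X-\beta d=v_s-\beta v_{s+1}$, the first assertion follows.

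If $X\ge\theta+\Omega(1)$, then $d\ge d^*+\Omega(1)$. Thus $f(1)-f(0)>2/N$ and $x=0$. If $X\le\theta-\Omega(1)$, then $u>0$. Thus $0<y<1$ and $x=1/N+O(1/N^2)$. □

**Lemma 7.** *(a) In states $0,\dots,6$, the sources of $w$ are $O(1/N)$, except for an additional term $\sigma$ at one of the two guards. We have $\sigma>0$ only if $v_6<-1$, and $\sigma<0$ only if $v_6>1$. If $|v_6|\ge C_0$, then $|\sigma|=F$.*

*(b) If $|v_6|\le C_0$, then $|v_7|\le C_1$.*

*(c) If $|v_6|\le1$ and $\pm w_7\ge1/5$, then $\pm v_7\ge1$.*

*(d) If $\pm w_{T-1}\ge1/5$, then $\pm v_6>1$.*

**Proof.** (a) In state 2,
$$v_2-\beta v_1=\min\{\beta\tilde p_{00}d_2,\ 1+\beta\tilde p_{10}d_2\}+O(1/N).$$
The minimum lies between $\beta\tilde p_{00}d_2$ and $\beta\tilde p_{10}d_2$. Thus $v$ has source $O(1/N)$ in state 2 for a suitable $r_2$. The same argument applies in state 4. Lemma 3(b) gives $v_s=\lambda_sv_{s+1}+O(1/N)$ for $s\le5$. Up to $O(1/N)$, each of $d_2$ and $d_4$ is therefore $v_6$ times a number in $[(1-\beta^2)(\beta\pi)^3,1]$. It follows that
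$$f_2(1)-f_2(0)=1+cv_6+O(1/N),\qquad f_4(1)-f_4(0)=-1+c'v_6+O(1/N),$$
with $c,c'\in[2/C_0,\beta]$.

Hence $x_2=0$ if $v_6\ge-1$, and $x_2=1$ if $v_6\le-C_0$. Likewise, $x_4=1$ if $v_6\le1$, and $x_4=0$ if $v_6\ge C_0$. The sources of $w$ at the guards are $Fx_2$ and $-F(1-x_4)$, up to $1/N$. This proves (a).

(b) For some $r\in[\pi,1-\pi]$, the router's equation in state 6 is
$$\beta rv_7=v_6-\beta(1-r)v_5+4(2y_6-1)+O(1/N). \tag{13}$$
Since $|v_5|\le|v_6|+O(1/N)$, the bound follows.

(c) Here $\sigma=0$, so Lemma 3(b) gives $e_6=(1-\lambda_5\lambda_6)w_7+O(1/N)$, where the $\lambda_s$ now refer to $w$. Also, $f'_6(1)-f'_6(0)=\beta(\tilde q_{01}-\tilde q_{00})e_6$. Thus $w_7\ge1/5$ forces $y_6=1$, and $w_7\le-1/5$ forces $y_6=0$. Now apply (13).

(d) By Lemma 3(b) at the right end, $e_T=-(1-\lambda_T\lambda_{T+1})w_{T-1}+O(1/N)$. If $w_{T-1}\ge1/5$, then $y_T=0$, and $v$ has source $F+O(1/N)$ in state $T$. All its other sources are $O(H_1)$. Lemma 3(a) gives
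$$v_6\ge(\beta\pi)^TF-O(H_1)>1.$$
The other sign is symmetric. □

### Part III: Every Solution Solves the Brouwer Problem

A gate that fails to compute its function could create a large source in $w$ and so cause other gates to fail. The guards and the decreasing scales rule this out.

**Lemma 8.** *We have $|v_6|,|v_7|\le C_1$ and $\|w\|_\infty=O(\sqrt N)$. Lemma 6(b) applies at every gate, and the pairs $(X,Y)$ follow the exact run of the program up to $O(1/N)$.*

**Proof.** Parts (a) and (d) of Lemma 7 imply
$$\sigma\ne0\quad\Longrightarrow\quad\operatorname{sign}(\sigma)\,w_{T-1}<1/5. \tag{14}$$
If $|v_6|\ge C_0$, then $|\sigma|=F$, while all other sources of $w$ are $O(H_1)$. By Lemma 3(a), this contradicts (14). Hence $|v_6|<C_0\le C_1$, and Lemma 7(b) gives $|v_7|\le C_1$.

Let $\omega=\|w\|_\infty$. Let $j$ be the first gate with $H_j<N^2\omega$, if there is one. We claim that the pairs follow the exact run, up to $O(1/N)$, as far as the input of gate $j$. If there is no such gate, the claim covers the whole program.

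Proceed from left to right. As long as the error is below 1, we have $|X|\le B$. In an idle state, $X=\beta\tilde p_{00}d_s+O(1/N)$ gives $|d_s|=O(1)<N\le D_s$. So $\tilde p_{00}=p$, and the state applies its map with error $O(1/N)$. At a gate before $j$, we have $|e_s|\le2\omega\le2H/N^2$, and Lemma 6(b) gives the same conclusion. The maps $JA_g$ are Lipschitz with a common constant, and there are polynomially many of them. The accumulated error is therefore $O(1/N)$, which proves the claim.

We now bound the sources of $w$ at the gates.

- Before gate $j$, they are $O(1)$ by Lemma 6(b).
- At gate $j$, the source is $O(N)$ by Lemma 6(a). This is $O(\omega/N)$ because $\omega>H_j/N^2\ge N^2$.
- After gate $j$, they are bounded by the entries of the matrices $M$, up to $1/N$. These entries are $O(H_j/N^3)=O(\omega/N)$.

Thus all sources other than $\sigma$ are $O(1+\omega/N)$. By Lemma 3(a), $\omega=O(|\sigma|+1+\omega/N)$, and so $\omega=O(1+|\sigma|)$. The same lemma gives
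$$w_{T-1}=c\sigma+O(1+|\sigma|/N)\qquad\text{with } c\ge(\beta\pi)^T.$$
If $|\sigma|\ge\sqrt N$, this contradicts (14). Hence $\omega=O(\sqrt N)$. Since every scale is at least $N^4$, no gate has $H_j<N^2\omega$. □

Let $\xi_{lh}$ be the vote at the voting gate of test $(l,h)$. By Lemmas 5, 6, and 8, every vote lies in $[0,1+O(1/N)]$, and
$$\xi_{lh}=\ell_l(\lfloor z^h\rfloor)+O(1/N)\qquad\text{whenever $z^h$ is good.} \tag{15}$$
Define the tallies $\Sigma_l=\sum_{h=0}^8(\xi_{lh}-1/3)$.

**Lemma 9.** *We have $|\Sigma_1|<1/2$ and $|\Sigma_2|<1/2$.*

**Proof.** Represent $w$ in the form (5), using Lemma 6(b) at the gates. In idle states, $|e_s|=O(\sqrt N)<E_s$. Hence $r_s=q+O(1/N)$ for $7\le s\le T-1$.

With these coefficients fixed, write $w=w'+w''$, where $w''$ is generated by the guard term $\sigma$ alone. All entries of $w''$ have the sign of $\sigma$, and $\|w'\|_\infty\le\nu_{\max}/(1-\beta)$. For $7\le s\le T-1$, we have
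$$w'_s=\beta[(1-q)w'_{s-1}+qw'_{s+1}]+\sigma_s.$$
Here $\sigma_s=\nu_s(\xi_s-1/3)+O(1/N)$ at voting gates, and $\sigma_s=O(1/N)$ elsewhere. This recurrence factors in two ways:
$$w'_s-\mu_-w'_{s-1}=\frac{w'_{s+1}-\mu_-w'_s}{\mu_+}+\frac{\sigma_s}{\beta q\mu_+},$$
$$w'_s-\frac{w'_{s+1}}{\mu_+}=\mu_-\Big(w'_{s-1}-\frac{w'_s}{\mu_+}\Big)+\frac{\sigma_s}{\beta q\mu_+}.$$
Iterate the first identity from state 7 to the end of the separator. Iterate the second from state $T-1$ back to the start of the separator. By (8), each term $\xi_{lh}-1/3$ that is encountered receives a coefficient within $0.01$ of 1. By (9), each remainder is at most $1/10$. Therefore
$$|w'_7-\mu_-w'_6-\Sigma_1|<\tfrac14,\qquad |w'_{T-1}-w'_T/\mu_+-\Sigma_2|<\tfrac14.$$
Lemma 3(b) gives $w'_6=\lambda_6w'_7+O(1/N)$ and $w'_T=\lambda_Tw'_{T-1}+O(1/N)$. The factors $1-\mu_-\lambda_6$ and $1-\lambda_T/\mu_+$ lie in $(0,1)$, so
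$$\pm\Sigma_1\ge\tfrac12\ \Longrightarrow\ \pm w'_7\ge\tfrac15,\qquad\qquad \pm\Sigma_2\ge\tfrac12\ \Longrightarrow\ \pm w'_{T-1}\ge\tfrac15. \tag{16}$$

Suppose that $v_6<-1$. By (1), all samples have $\ell_2=1$, so (15) gives $\Sigma_2\ge4-O(1/N)$. Also $\sigma\ge0$, and hence $w_{T-1}\ge w'_{T-1}\ge1/5$. This contradicts Lemma 7(d).

Suppose that $v_6>1$. Then all samples have $\ell_2=0$, so $\Sigma_2\le-1+O(1/N)$. Also $\sigma\le0$, and hence $w_{T-1}\le-1/5$. This again contradicts Lemma 7(d).

Thus $|v_6|\le1$, $\sigma=0$, and $w=w'$. By (16) and Lemma 7(d), $|\Sigma_2|<1/2$.

If $\Sigma_1\ge1/2$, then (16) and Lemma 7(c) give $v_7\ge1$. All samples then have $\ell_1=0$, so $\Sigma_1\le-1+O(1/N)$, a contradiction. If $\Sigma_1\le-1/2$, then $v_7\le-1$. All samples then have $\ell_1=1$, so $\Sigma_1\ge4-O(1/N)$, which is also a contradiction. □

We can now state the main result.

**Theorem 1 (Hardness in the Robust Queue).** *Fix rational $\beta\in(0,1)$ and $k\in(0,11)$, and fix $\gamma\in(0,1]$. Given zero-sum costs $c_s(a,b)\in[0,1]$ for $s=0,\dots,S$, it is PPAD-hard to find a $2^{-S^\gamma}$-equilibrium of the game in §2.1.*

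**Proof.** Build the design above with $N=2^{\mathrm{poly}(n)}$. There are polynomially many gates, so all data have polynomial bit length. They do not depend on $S$. Lemma 2 therefore gives costs and a tolerance $\epsilon$ with $\log(1/\epsilon)$ at most $\mathrm{poly}(n)$ plus a constant times $\log S$. Choose $S\ge T+2$, polynomial in $n$, so that $2^{-S^\gamma}\le\epsilon$. Every $2^{-S^\gamma}$-equilibrium then yields a $(1/N)$-solution.

By Lemma 9, $2.5<\sum_h\xi_{lh}<3.5$ for $l=1,2$. At most two samples are not good. By (15), the number of good samples with $\ell_l=1$ is therefore between one and three for each $l$. There are at least seven good samples, so one of them has $\ell_1=\ell_2=0$.

The grid points nearest to the points $\lfloor z^h\rfloor$ lie in one unit square of the grid. That square has a corner of color 1, a corner of color 3, and a corner that either has color 2 or is the origin. In the last case the square also contains $(1,0)$, which has color 2. In both cases it carries all three colors.

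To find the square, evaluate the given profile by value iteration, accurately enough to determine $G(v_7,v_6)$ to within 1. This takes polynomial time because $\beta$ is fixed. Then inspect the bounded number of unit squares around the nearest grid point. □

Rounding the strategies of an exact equilibrium to within $\delta$ gives an equilibrium with error at most a constant times $\delta$. Hence it is also PPAD-hard to compute polynomially many digits of a solution to the multilinear system in Theorem 5 of KOH, even for this queue.

## 4. Upper Bounds and an Application to Complete Information Games

The next result shows that Theorem 1 cannot be extended to inverse polynomial error unless PPAD is tractable. Its proof is standard. The dynamic program follows the idea of Kearns et al. (2001), and Deng et al. (2023) prove the corresponding membership result without uncertainty.

**Theorem 2.** *Fix $\beta$ and $k$, and let the costs lie in $[0,1]$. Finding an $\epsilon$-equilibrium, with $\epsilon>0$ given in binary, is in PPAD. It can also be done in time polynomial in the input size and $1/\epsilon$. In particular, the problem in Theorem 1 is PPAD-complete.*

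**Proof.** Treat $u_s=(x_s,y_s,V_s,W_s)$ as a free variable in $[0,1]^2\times[0,1/(1-\beta)]^2$. Let $[\cdot]$ denote projection onto $[0,1]$, and define
$$\Psi_s(u)=\Big([x_s+Q_s(0)-Q_s(1)],\ [y_s+Q'_s(1)-Q'_s(0)],\ \mathbb E_{a\sim x_s}Q_s(a),\ \mathbb E_{b\sim y_s}Q'_s(b)\Big).$$
The map $\Psi$ sends the box into itself and is computable in polynomial time. Its Lipschitz constant in the maximum norm is bounded in terms of $\beta$ alone.

Suppose that $\|\Psi(u)-u\|_\infty\le\delta$. For each player and state, either the worse action has probability at most $\delta$, or it is worse by at most $\delta$. Thus $V$ and $W$ satisfy both the evaluation equations and the best response equations up to a constant times $\delta$. By contraction, $(x,y)$ is an $\epsilon$-equilibrium when $\delta$ is a small constant times $\epsilon$.

For polynomial-time computable, polynomially continuous self-maps of a box, finding a point that is moved by at most $\delta$ is in PPAD (Etessami and Yannakakis 2010). This proves membership.

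For the algorithm, round a fixed point of $\Psi$ to a grid whose mesh is a small constant times $\delta$. This shows that some grid point is moved by at most $\delta$. The condition in state $s$ involves only $u_{s-1},u_s,u_{s+1}$, and each of these has polynomially many grid values in $1/\delta$. Dynamic programming over consecutive pairs finds such a point. □

When $k=0$, the game is an ordinary zero-sum game. Value iteration (Shapley 1953) then finds an $\epsilon$-equilibrium in time polynomial in the input size and $\log(1/\epsilon)$. The hardness in Theorem 1 is thus caused by the uncertainty, however small its fixed width. Hardness returns at $k=0$ if the players have separate payoffs.

**Corollary 1.** *Fix a rational $\beta\in(0,1)$ and fix $\gamma\in(0,1]$. Let $k=0$, and let the router's costs and the provider's rewards be separate state-dependent tables in $[0,1]$. Finding a stationary $2^{-S^\gamma}$-equilibrium is PPAD-complete, and an $\epsilon$-equilibrium can be found in time polynomial in the input size and $1/\epsilon$.*

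**Proof.** Lemma 1(a) still holds, and now $\tilde p_{ab}=\tilde q_{ab}=p_{ab}$ identically. Condition (2) is no longer needed. Take $K=m=H$ in (10), and use $R_s$ as the router's cost and $M_s$ as the provider's reward. Extend both by zero to the forbidden pairs and the boundary states. Charge a player a penalty $\Pi$ whenever his own action is forbidden.

In an $\epsilon$-equilibrium, each player's value is bounded independently of $\Pi$, because he can avoid his penalties and cannot gain from them. The removal of inferior actions in the proof of Lemma 2 therefore gives a $(1/N)$-solution with $v=V$ and $w=W$. Lemmas 3–9 and the proofs of Theorems 1 and 2 then apply unchanged. □

## 5. Concluding Remarks and Future Research

We have shown that, for state-dependent costs and high precision, the queue of KOH is as hard as any problem in PPAD. Uncertainty creates a gap between the players' values. Lemma 2 uses that gap to give the players different incentives from a single cost table. Two consecutive values of the router then provide enough memory to evaluate an arbitrary circuit.

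The costs in the reduction have polynomially many bits and vary irregularly with the state. They do not have the special form of the numerical example in KOH, which adds an increasing holding cost to state-independent action costs. We do not determine the complexity of that case. Theorem 1 shows that, unless PPAD is tractable, a polynomial-time algorithm for it would have to use the structure of the costs. Our lower bound also concerns stationary equilibria only. The complexity of history-dependent equilibria in this queue is a separate question.

## Appendix

**Proof of Lemma 1.** (a) For $t>0$, the functions $P_0<P_1$ are strictly increasing and take values in $(0,1)$. This gives $\pi$, which we take to be rational. Also, $p=(11+k)/(36+k)<1/2$.

(b) Let
$$\varphi_a(t)=\frac{P_a(t+9)-P_a(t)}{P_1(t)-P_0(t)}.$$
Then $\zeta^*_a=\varphi_a(11-k)-\varphi_a(11+k)$. It suffices to show that $\varphi_0$ and $\varphi_1-\varphi_0$ are strictly decreasing on $(0,22)$. The first claim is clear from
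$$\varphi_0(t)=\frac{15(1+10/t)}{t+34}.$$
For the second, we have
$$1+\varphi_1(t)-\varphi_0(t)=\frac{(t+9)(t+10)(t+25)}{t(t+19)(t+34)}.$$
The logarithmic derivative of this function is
$$\frac9{t(t+9)}\left[-1+\frac{t(t+9)}{(t+10)(t+19)}+\frac{t(t+9)}{(t+25)(t+34)}\right].$$
Both fractions in the bracket increase with $t$. At $t=22$, their sum is $682/1312+682/2632<1$. □

**Proof of Lemma 3.** (a) Let $\mathbf P$ be the stochastic matrix defined by the $r_s$. Then $u=\sum_{i\ge0}\beta^i\mathbf P^i\sigma$, which gives uniqueness, linearity, and the norm bound. The direct path from $s$ to $j$ gives the lower bound on the coefficient.

(b) Subtract from $u$ the solution generated by the sources in states $0,\dots,j$. This changes each entry by at most $\eta/(1-\beta)$. The remaining vector $u'$ has zero source in these states. By induction, $u'_s=\lambda_su'_{s+1}$ for $s\le j$, where
$$\lambda_0=\beta,\qquad \lambda_s=\frac{\beta r_s}{1-\beta(1-r_s)\lambda_{s-1}}.$$
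The denominator lies in $[r_s,1]$, so $\lambda_s\in[\beta\pi,\beta]$. The argument at the right end is symmetric. □
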